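# BOUNDARY COST FUNCTIONS OF PLANAR NETWORKS

Claude

*Autonomous unpublished manuscript*

The minimum cost of a flow with convex arc costs is an M-convex function of the supplies at the terminals. We ask which functions arise when the network is drawn in a disc with its terminals on the rim. For integer flows with finite capacities, they are exactly the functions with finite domain that are both M-convex and multimodular. For real flows no criterion of this kind exists, already with four terminals. For every $k$ there is a smooth convex function whose values and gradients at any $k$ points are matched by a planar network, but which is not even a locally uniform limit of planar boundary cost functions. Nor does the Curtis–Ingerman–Morrow criterion for linear resistor networks, imposed on the Hessian at every point, suffice for nonlinear networks. Both facts follow from a continuity law for limits of four-terminal planar networks: their second derivative cannot jump by a nonzero constant across the plane $x(1)+x(3)=0$.

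## 1. Introduction

Murota [12] extended the submodular flow problem to cost functions that obey an exchange axiom. For $f:\mathbb Z^V\to\mathbb R\cup\{+\infty\}$, the convex form of the axiom is the following.

**(EXC)** If $f(x)$ and $f(y)$ are finite and $x(u)>y(u)$, then some $v$ with $x(v)<y(v)$ satisfies
$$f(x)+f(y)\ge f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v).$$

Here $\chi_u$ is a unit vector. Such functions are called M-convex.

The motivating example comes from networks. Take a directed graph $(W,A)$, terminals $V=\{1,\dots,n\}\subseteq W$, and a convex cost $f_a$ on each arc. Write $\partial\varphi$ for the net outflow of a flow $\varphi$. The *boundary cost function* of the network is

$$f(x)=\inf\Big\{\sum_{a\in A}f_a(\varphi(a))\ \Big|\ \partial\varphi=x\text{ on }V,\ \ \partial\varphi=0\text{ on }W\setminus V\Big\}.\tag{1.1}$$

For integer flows it satisfies (EXC) [12, Example 2.3]. This raises the converse question of which axioms force a function to come from a network. The axiom (EXC) does not, since some submodular functions are not cut functions even with auxiliary vertices (Živný–Cohen–Jeavons [22]).

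We study the question for *planar networks*, those drawn in a disc with the terminals on the rim in the order $1,\dots,n$. Two special cases have complete answers.

- For linear resistors, that is, $f_a(s)=r_as^2/2$ with real flows, the criterion is a sign condition on the circular minors of the response matrix (Colin de Verdière–Gitler–Vertigan [3], Curtis–Ingerman–Morrow [4]).
- For functions on $0$–$1$ vectors, the criterion is the positive tropical Plücker relation. This follows from the work of Postnikov [16], Speyer–Williams [20] and Arkani-Hamed–Lam–Spradlin [1]. See Early–Lam [7] for recent developments.

Johnson [10] studied how to recover nonlinear arc laws when the planar graph is known. In our question the graph is arbitrary.

One would expect the two criteria to have a common extension to all convex arc costs. For integer flows the expected answer is correct. Put $(Dq)(v)=q(v)-q(v-1)$, with indices modulo $n$, and consider

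**(SUB)** The function $q\mapsto f(Dq)$ is submodular.

This says that $f$ is L-convex in the cumulative supplies. Equivalently, $f$ is multimodular in the sense of Hajek [9], [14]. Theorem 3.1 shows that (EXC) and (SUB) characterize planar integer networks with finite capacities.

Our main result is that the expectation fails for real flows. With four terminals, no condition on the values and gradients at a bounded number of points characterizes planar boundary cost functions or their limits (Theorem 3.3). The limits are moreover nowhere dense in $C^2$, although the quadratic forms of linear planar networks fill an open set (Theorem 4.1).

The obstruction is a continuity law (Theorem 3.2), which arises as follows. After discretization, the boundary cost satisfies the octahedron recurrence, with $x(1)+x(3)$ in the role of time. Its values at positive and at negative times are then given by minimum-weight perfect matchings in two families of Aztec diamonds, with the same edge weights. These weights may oscillate at many scales. We show that at a suitable place and scale, an optimal matching of one family yields a nearly equally cheap fractional matching of the other.

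Theorem 3.1 is close to earlier work. Its proof adapts the grid parametrization from total positivity [8], [16], [20]. Tropical Plücker functions on integer boxes were studied by Danilov–Karzanov–Koshevoy [6], and the corresponding polytopes are the polypositroids of Lam–Postnikov [11]. The proof of Theorem 3.2 uses the matching formula of Robbins–Rumsey [17] and Speyer [19], whose tropical form was applied to large random hives by Narayanan–Sheffield–Tao [15]. It also uses height functions [21] and patching arguments familiar from Cohn–Kenyon–Propp [2] and from $\Gamma$-convergence [5]. To our knowledge, the continuity law and its consequences are new.

Section 2 gives two examples and the basic properties. The theorems are stated in Section 3, and the Hessian criterion is treated in Section 4. Section 5 contains the proofs. The Appendix reduces general convex arc costs to piecewise linear ones.

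## 2. Planar networks

### 2.1. Definitions

In an *integer network*, flows are integral and each $f_a:\mathbb Z\to\mathbb R\cup\{+\infty\}$ is convex. In a *real network*, flows are real and each $f_a:\mathbb R\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex. Upper and lower capacities are expressed by the value $+\infty$. A network is *coercive* if $f_a(s)\to+\infty$ as $|s|\to\infty$ for every arc. This holds when the capacities are finite.

Put $H=\{x\in\mathbb R^V\mid x(V)=0\}$, where $x(V)=\sum_vx(v)$. A real-valued function on an open set $U\subseteq H$ is *approximable on $U$* if it is a limit, uniformly on compact subsets of $U$, of boundary cost functions of real planar networks. No bound is placed on the size of these networks. By a diagonal argument, a locally uniform limit of approximable functions is approximable.

We write $[K]=\{1,\dots,K\}$ and $s_+=\max(s,0)$, and $\chi_S$ for the characteristic vector of a set $S$.

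### 2.2. Examples of planar networks

**Example 2.1.** (Grid.) Let $0<K<N$. Take vertices $(r,c)$ in rows $r\in[K]$ and columns $c\in[N-K]$, with arcs $(r,c)\to(r+1,c)$ and $(r,c)\to(r,c-1)$. Add $N$ terminals, called *legs*. There is an arc from leg $K+c$ to $(1,c)$, and an arc from $(r,1)$ to leg $K+1-r$.

All flows lie between $0$ and $1$. The vertex $(r,c)$ has capacity $1$ and cost $w(r,c)$. Splitting each grid vertex into an arc preserves planarity, so this is a planar integer network.

The feasible boundaries are the vectors $\chi_S-\chi_{[K]}$ with $S\subseteq[N]$ and $|S|=K$. Indeed, such a set specifies equally many columns and rows. The $j$th of these columns can be joined to the $j$th of these rows by a *hook*, a path with one turn, and these hooks are disjoint. Let $\Phi_w(S)$ be the minimum cost.

Call $S$ *initial* if it is the union of $[a]$, for some $a\ge0$, and one interval. If $S\ne[K]$ is initial, its rows and its columns form intervals, one of which begins at $1$. Taking the last row $r$ and the last column $c$ gives a bijection between these sets and the grid vertices.

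For such a set the hooks are the only feasible flow, because the paths are forced one after another from the innermost one. The hooks use $(r,c)$, and they use only vertices $(r',c')\le(r,c)$. The values of $\Phi_w$ on the initial sets other than $[K]$ are therefore related to $w$ by an invertible triangular linear map. Also $\Phi_w([K])=0$. ∎

**Example 2.2.** (Currents in general position.) Let $n=4$ and $d\ge3$. Take a path $v_0,\dots,v_d$ from terminal $1=v_0$ to terminal $3=v_d$, with resistance $\varepsilon$ on each arc. On one side of the path, join terminal $2$ to each $v_j$ with conductance $1/(d+1)$. On the other side, join terminal $4$ to $v_j$ with conductance $(2j+1)/(d+1)^2$.

Give an arc of resistance $r_a$ the cost $r_as^2/2$. The optimal flow $\ell(x)=(\ell_a(x))_{a\in A}$ is linear in $x$. The boundary cost is a positive definite quadratic form on $H$.

As $\varepsilon\to0$, the current in $(v_{j-1},v_j)$ tends to
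$$x(1)+s_jx(2)+s_j^2x(4),\qquad s_j=j/(d+1).$$
Any three of these forms are linearly independent. Fix $\varepsilon>0$ so small that the same holds for the forms $\ell_a$ of the path arcs. There is then $c_0>0$ such that, for each $x\ne0$,
$$|\ell_a(x)|\ge c_0\|x\|\quad\text{for all but at most two path arcs }a.\tag{2.1}$$
∎

### 2.3. Fundamental properties

**Lemma 2.1.** *The boundary cost function of a coercive planar integer network satisfies* (EXC) *and* (SUB). *That of a coercive planar real network satisfies* (SUB) *on $\mathbb R^V$.*

*Proof.* Property (EXC) is [12, Example 2.3], restricted to boundaries that vanish outside $V$.

For (SUB), add an arc along the rim from $v+1$ to $v$ for each $v\in V$, and give it the flow $q(v)$. The flows with boundary $Dq$ become circulations of the enlarged plane graph. These are the differences across arcs of functions $h$ on the faces, where we take $h=0$ on the outer face.

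With a suitable sign convention, $f(Dq)$ is thus the minimum of a sum of convex functions of differences of $h$. The constraint is that $h=q(v)$ on the face inside the $v$th rim arc. The sum is submodular in $h$. If $h,h'$ are feasible for $q,q'$, then $h\vee h'$ and $h\wedge h'$ are feasible for $q\vee q'$ and $q\wedge q'$. This gives (SUB). ∎

Together, the two inequalities force an equation.

**Lemma 2.2.** ("octahedron lemma") *Let $f$ satisfy* (EXC) *and* (SUB). *Let $u_1\le u_2\le u_3\le u_4$ be terminals, let $x\in\mathbb Z^V$ have $x(V)=-2$, and put $\langle ij\rangle=f(x+\chi_{u_i}+\chi_{u_j})$. Then*
$$\langle13\rangle+\langle24\rangle=\min\{\langle12\rangle+\langle34\rangle,\ \langle14\rangle+\langle23\rangle\}.\tag{2.2}$$
*For a function on $H$ satisfying* (SUB), *the inequality "$\le$" holds with $\lambda\chi_{u_i}$ in place of $\chi_{u_i}$, for every $\lambda>0$ and every real $x$ with $x(V)=-2\lambda$.*

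*Proof.* If the $u_i$ are distinct, "$\ge$" follows from (EXC). Otherwise one of the sums on the right is identical to the sum on the left.

For "$\le$", put $I_j=\{v\mid u_j\le v<u_{j+1}\}$ for $j=1,2,3$, and let $I_4$ be the rest of $V$. Then $D\chi_{I_j}=\chi_{u_j}-\chi_{u_{j+1}}$, where $u_5=u_1$. Choose $q$ with $Dq=x+\chi_{u_2}+\chi_{u_4}$. Apply (SUB) to the pair $q+\chi_{I_1},\,q+\chi_{I_3}$ and to the pair $q-\chi_{I_2},\,q-\chi_{I_4}$. The real case is the same with steps of size $\lambda$. ∎

## 3. Realizability criteria

For integer flows the conditions of Lemma 2.1 are sufficient.

**Theorem 3.1.** *Let $f:\mathbb Z^V\to\mathbb R\cup\{+\infty\}$ have a nonempty finite domain contained in $H$. Then $f$ is the boundary cost function of a planar integer network with finite capacities if and only if it satisfies* (EXC) *and* (SUB).

*The network can be chosen with linear costs and $O(N^2+n)$ arcs. Here $N$ is the sum, over the terminals $v$, of the difference between the largest and smallest values of $x(v)$ on the domain.*

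*Proof.* See Section 5.1. ∎

We now turn to real flows with $n=4$. Put
$$t(x)=x(1)+x(3).$$

**Theorem 3.2.** *Let $n=4$. Let $g_0$ be a $C^2$ function near the origin of $H$, and let $\delta\ne0$. Then $g_0+\delta\,t_+^2$ is not approximable on any neighborhood of the origin.*

*Proof.* See Section 5.2. ∎

The function $g_0$ is arbitrary, and $\delta$ may be arbitrarily small. This lets us hide the obstruction from any bounded number of measurements.

**Theorem 3.3.** *Let $n=4$. For every $k$ there is a convex $C^\infty$ function $g$ on $H$ with the following properties.*

(i) *For any $x^1,\dots,x^k\in H$ there is a real planar network whose boundary cost function $f$ is finite on $H$ and satisfies*
$$f(x^m)=g(x^m),\qquad \nabla f(x^m)=\nabla g(x^m)\qquad(m=1,\dots,k).$$

(ii) *The function $g$ is not approximable on the open unit ball.*

*Proof.* See Section 5.3. ∎

**Remark 3.1.** A *$k$-point criterion* declares certain lists of $k$ points, values and gradients admissible, and accepts a function when all its lists are admissible. For fixed $n$, (EXC) and (SUB) have this form and use values only. By Theorem 3.3, a $k$-point criterion that accepts all real planar networks with four terminals also accepts a function that is not a limit of them. ∎

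**Remark 3.2.** Theorem 3.2 gives a necessary condition, for one plane. We do not determine all the planes across which a jump is impossible, and we do not give a complete description of the approximable functions. ∎

## 4. Failure of the Hessian criterion

Let $n=4$. By [3], [4], a Laplacian matrix with off-diagonal entries $-c_{uv}<0$ is the response matrix of a planar resistor network whenever
$$c_{12}c_{34}>c_{13}c_{24}\qquad\text{and}\qquad c_{14}c_{23}>c_{13}c_{24}.$$
The Hessian of the boundary cost is the inverse of this matrix on $H$. These inverses form a nonempty open set $\mathcal Q$ of positive definite forms.

The natural nonlinear version of the criterion would say that $g$ is approximable if its Hessian lies in $\mathcal Q$ at every point. This is false for a generic such function.

**Theorem 4.1.** *Let $n=4$, and let $E\subset H$ be a closed ball centered at the origin. The functions that are approximable on the interior of $E$ form a closed nowhere dense subset of $C^2(E)$. In particular, among the functions all of whose Hessians lie in $\mathcal Q$, those that are not approximable form an open dense set.*

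*Proof.* Closedness was noted in Section 2.1. Mollifying $t_+^2$ gives smooth functions $\gamma_j(t)$ with
$$0\le\gamma_j''\le2,\qquad \gamma_j\to t_+^2\ \text{ locally uniformly}.\tag{4.1}$$
Their norms in $C^2(E)$ are bounded.

Let $g_0\in C^2(E)$ and $\delta>0$. If every $g_0+\delta\gamma_j$ were approximable, then $g_0+\delta t_+^2$ would be approximable, contrary to Theorem 3.2. So there is a non-approximable function within $C^2$ distance $O(\delta)$ of $g_0$. The last assertion follows because the condition on the Hessians is open in $C^2(E)$. ∎

## 5. Proofs

### 5.1. Proof of Theorem 3.1

Necessity is Lemma 2.1. Suppose that $f$ satisfies (EXC) and (SUB). Rim arcs with fixed flows can translate the argument of a boundary cost function, and a loop with fixed flow can add a constant. It therefore suffices to realize $f$ up to these operations. We may assume that its domain has more than one point.

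*A finite extension.* For $M>0$ and integral $x\in H$, put
$$f_M(x)=\min\{f(x-Dz)+M\|z\|_1\mid z\in\mathbb Z^V\}.$$
This function is finite. It is the infimal convolution of $f$ with the boundary cost of a cycle, and so it is M-convex, because infimal convolution preserves M-convexity when the value $-\infty$ does not occur [13, Chapter 6]. It satisfies (SUB) because
$$f_M(Dq)=\min_{q'}\{f(Dq')+M\|q-q'\|_1\}$$
is a partial minimum of a submodular function.

Let $b(v)$ and $b(v)+N_v$ be the extreme values of $x(v)$ on the domain. Put $N=\sum_vN_v$ and $K=-b(V)$, so that $0<K<N$. Divide $[N]$ into consecutive blocks of sizes $N_1,\dots,N_n$. For a $K$-set $S\subseteq[N]$, let $x_S(v)$ be $b(v)$ plus the number of elements of $S$ in block $v$. Every point of the domain is some $x_S$.

Put $\Phi(S)=f_M(x_S)-f_M(x_{[K]})$. By Lemma 2.2, for $|R|=K-2$ and $i<j<k<l$ outside $R$,
$$\Phi(Rik)+\Phi(Rjl)=\min\{\Phi(Rij)+\Phi(Rkl),\ \Phi(Ril)+\Phi(Rjk)\},\tag{5.1}$$
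where $Rik$ means $R\cup\{i,k\}$.

*Realization by the grid.* Choose $w$ in Example 2.1 so that $\Phi_w=\Phi$ on the initial sets. By Lemmas 2.1 and 2.2, $\Phi_w$ also satisfies (5.1). We claim that $\Phi_w=\Phi$ everywhere.

For a $K$-set $S$, let $a$ be maximal with $[a]\subseteq S$. We use downward induction on $a$ and, for fixed $a$, induction on the diameter of $S\setminus[a]$. Suppose that $S$ is not initial. Let $j$ and $l$ be the least and greatest elements of $S\setminus[a]$, choose $k\notin S$ between them, and put $i=a+1$.

Apply (5.1) with $R=S\setminus\{j,l\}$. Each of the five sets other than $S$ has a larger $a$, or the same $a$ and a smaller diameter. All values are finite, so (5.1) determines the value at $S$. This proves the claim.

*Restoring the domain.* For all large $M$ and all $S$,
$$f_M(x_S)=M\,\Psi_1(S)+\Psi_0(S),$$
with $\Psi_0,\Psi_1$ independent of $M$. Here $\Psi_1\ge0$. Moreover $\Psi_1(S)=0$ exactly when $f(x_S)$ is finite, and in that case $\Psi_0(S)=f(x_S)$.

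Since $w$ depends linearly on $\Phi$, there are affine functions $\Gamma_0,\Gamma_1$ of the grid flow such that
$$\min\{M\Gamma_1(\varphi)+\Gamma_0(\varphi)\mid\partial\varphi=\chi_S-\chi_{[K]}\}=M\Psi_1(S)+\Psi_0(S)$$
for all large $M$. Hence the minimum of $\Gamma_1$ over these flows is $\Psi_1(S)$, and the minimum of $\Gamma_0$ over the minimizers is $\Psi_0(S)$.

The grid flows with unrestricted boundary at the legs form an integral polytope. On it $\Gamma_1\ge0$, so the equation $\Gamma_1=0$ defines a face. A face is obtained by fixing some arc flows at $0$ or $1$. Fix these flows, use the cost $\Gamma_0$, and merge the legs of each block into one terminal. An empty block gives an isolated terminal.

The resulting network is planar and realizes $f$ up to a translation and a constant. It has the stated size. ∎

### 5.2. Proof of Theorem 3.2

Suppose that $g_0+\delta t_+^2$ is approximable near the origin. Boundary cost functions are closed under adding affine functions and under the scaling $f\mapsto\lambda^{-2}f(\lambda\,\cdot)$. Subtract the affine part of $g_0$ at the origin and let $\lambda\downarrow0$. It follows that
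$$g=Q+\delta t_+^2$$
is approximable on all of $H$, where $Q$ is a quadratic form. In particular $g$ is convex.

By the Appendix, we may index the approximating functions $g_L$ by integers $L\to\infty$, and assume that their arc costs are finite, coercive and piecewise linear with breakpoints in $\mathbb Z/L$. Put
$$G(x)=L^2g_L(x/L).$$
This is the boundary cost of a real network with integer breakpoints. At integer points it has integral optimal flows, so Lemma 2.2 applies.

Use on $H$ the coordinates $t=t(x)$ and $F=(x(1)+x(2),\,x(1)+x(4))$. The integer points of $H$ are the $(t,F)\in\mathbb Z^3$ with $t+F_1+F_2$ even. Let $e_1,e_2$ be the unit vectors of the $F$-plane. For $t+F_1+F_2$ odd, equation (2.2) becomes
$$G(t+1,F)+G(t-1,F)=\min_{i=1,2}\{G(t,F+e_i)+G(t,F-e_i)\}.\tag{5.2}$$
The real part of Lemma 2.2 gives, for every $F$,
$$G(3,F)+G(-3,F)\le G(0,F+3e_1)+G(0,F-3e_1).\tag{5.3}$$

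Consider the square grid with vertex set $(\mathbb Z+\frac12)^2$. We call its faces *cells* and identify them with their centers $F\in\mathbb Z^2$. Let $\epsilon(F)\in\{0,1\}$ be the parity of $F_1+F_2$, and put
$$X(F)=G(\epsilon(F),F).$$

The *Aztec diamond* $\mathcal A(z,N)$, for a cell $z$ and $N\ge1$, is the subgraph induced by the vertices $v$ with $\|v-z\|_1\le N$. Call it *forward* if $\epsilon(z)\equiv N+1\pmod 2$, and *backward* otherwise. Put $t(z,N)=N+1$ in the first case and $t(z,N)=-N$ in the second. For a matching $M$, let $m_F(M)$ be the number of its edges that border the cell $F$.

**Lemma 5.1.** ([17], [19]) *With $M$ ranging over the perfect matchings of $\mathcal A(z,N)$,*
$$G(t(z,N),z)=\min_M\sum_{\|F-z\|_1\le N}(1-m_F(M))X(F).\tag{5.4}$$

*Proof.* The cited theorem concerns the recurrence
$$Y(t+1,F)Y(t-1,F)=\sum_{i=1,2}Y(t,F+e_i)Y(t,F-e_i).$$
For a forward diamond it states that
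$$Y(N+1,z)=\sum_M\ \prod_{\|F-z\|_1\le N}Y(\epsilon(F),F)^{1-m_F(M)}.$$
Take $Y(\epsilon(F),F)=s^{X(F)}$ and compare leading exponents as $s\downarrow0$. The exponents obey (5.2), which proves the forward case. The backward case follows from the symmetry $(t,F)\mapsto(1-t,F+e_1)$ of (5.2). ∎

We next split (5.4) into edge weights and a boundary term. For a vertex $v$, let $\bar X(v)$ be the average of $X$ over the four cells at $v$. For an edge $e=vv'$ between the cells $F$ and $F'$, put
$$c_L(e)=\bar X(v)+\bar X(v')-X(F)-X(F').$$
Let $\mu(z,N)$ be the minimum $c_L$-weight of a perfect matching of $\mathcal A(z,N)$. Then (5.4) reads
$$\mu(z,N)=G(t(z,N),z)-B_{z,N}(G),\tag{5.5}$$
where $B_{z,N}(G)=\sum_{\|F-z\|_1\le N}X(F)-\sum_{v\in\mathcal A(z,N)}\bar X(v)$. Counting the corners of each cell that lie in the diamond gives
$$B_{z,N}(G)=\frac14\sum_{F=z\pm Ne_i}X(F)+\frac18\sum_{(F,F')}\big(X(F)-X(F')\big).\tag{5.6}$$
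The first sum has four terms. The second runs over the $8N$ adjacent pairs with $\|F-z\|_1=N$ and $\|F'-z\|_1=N+1$ such that both coordinates of $F'-z$ are nonzero.

**Lemma 5.2.** (1) *There is a constant $C$ such that, for every compact $E\subset\mathbb R^2$,*
$$\limsup_{L\to\infty}L^{-2}\sum\{|c_L(e)|:\ \text{the midpoint of }e\text{ lies in }LE\}\le C\,\mathrm{area}(E).\tag{5.7}$$

(2) *Fix $T>0$ and put $N=\lfloor TL\rfloor$. If $z,z'=O(L)$, $\mathcal A(z,N)$ is forward and $\mathcal A(z',N)$ is backward, then*
$$\mu(z,N)-\mu(z',N)=\delta N^2+o(L^2).$$

*Proof.* (1) The weight $c_L(e)$ is an average of $G$ over four points minus an average over two points, and the two sets have the same barycenter. So it does not change when an affine function is subtracted from $G$. Let $F$ be a cell bordering $e$. All six points lie in the convex hull of $(\pm3,F)$ and $(0,F\pm3e_i)$, $i=1,2$.

Subtract a supporting affine function of $G$ at $(0,F)$. On this convex hull, $G$ then lies between $0$ and the sum of its values at the six vertices. With (5.3) this gives $|c_L(e)|\le2\Lambda(F)$, where
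$$\Lambda(F)=\sum_{i=1,2}\big(G(0,F+3e_i)+G(0,F-3e_i)-2G(0,F)\big)\ge0.$$
For a smooth $\psi$ with compact support, summation by parts gives
$$L^{-2}\sum_F\psi(F/L)\Lambda(F)\longrightarrow9\int g(0,y)\,(\partial_1^2+\partial_2^2)\psi(y)\,dy.$$
Since $g(0,\cdot)$ is quadratic, the limit is a constant times $\int\psi$. Thus the nonnegative measures with mass $L^{-2}\Lambda(F)$ at $F/L$ converge vaguely to a multiple of Lebesgue measure. This implies (5.7).

(2) Regard the right side of (5.5) as a linear functional of $G$. By (5.6) it vanishes on affine functions. For fixed $N$, the functionals of two diamonds of the same kind are related by a translation. Those of a forward and a backward diamond are related by the point reflection $(t,F)\mapsto(1-t,z+z'-F)$. Both maps change $Q$ only by an affine function. Hence the value of the functional at $Q$ does not depend on $z$.

It remains to evaluate the functional at $G-Q$. The convex functions $g_L$ converge to the $C^1$ function $g$, so their subgradients converge uniformly on compact sets [18, Theorem 24.5]. In the region $0\le t\le1$, $F=O(L)$, the function $G-Q$ therefore has size $o(L^2)$ and Lipschitz constant $o(L)$. By (5.6), $B_{z,N}(G-Q)=o(L^2)$. Finally, $(G-Q)(t(z,N),z)$ is $\delta N^2+o(L^2)$ for a forward diamond and $o(L^2)$ for a backward one. ∎

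The next lemma is the heart of the proof. It uses nothing about the weights except (5.7).

**Lemma 5.3.** ("reflection lemma") *Let the edge weights $c_L$ satisfy* (5.7), *and let $0<\theta<1/10$. There are a subsequence of the $L$, a point $y\in\mathbb R^2$ and a number $T>0$ with the following property. If $N=\lfloor TL\rfloor$ and $z,z'$ are adjacent cells with $z/L\to y$, then*
$$\limsup N^{-2}|\mu(z,N)-\mu(z',N)|=O(\theta).$$
*The implied constant depends only on $C$.*

*Proof.* We use fractional perfect matchings, that is, nonnegative edge functions with sum $1$ at each vertex. The diamond is bipartite, so their minimum weight is also $\mu$. All implied constants in this proof depend only on $C$.

*Step 1: Height functions.* Denote the two cells at an edge $e$ by $e^-$ and $e^+$. Here $e^-$ is the even cell if they are horizontal neighbors, and the odd cell if they are vertical neighbors. For a real function $h$ on cells, put
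$$\nu^h(e)=\tfrac14+h(e^-)-h(e^+).$$
Around each vertex the arrows $e^-\to e^+$ form a directed cycle, so $\nu^h$ has sum $1$ there.

Conversely, extend a perfect matching of a diamond by zero on the edges that leave it. Since the diamond is simply connected, the result is $\nu^h$ for some $h$ on the cells that touch the diamond. If $0\le\nu^h\le1$, adjacent heights differ by at most $1$.

The reflection $F\mapsto z+z'-F$ reverses parity. If $h$ represents a perfect matching of $\mathcal A(z,N)$, then
$$\tilde h(F)=-h(z+z'-F)\tag{5.8}$$
represents the reflected matching of $\mathcal A(z',N)$. The weights of these two matchings may be unrelated. What we shall use is that $h$ and $\tilde h$ have the same slopes at corresponding points.

*Step 2: A positive fractional matching.* In diagonal coordinates, the vertices of a diamond are the pairs $(\alpha,\beta)\in\{0,\dots,2N\}^2$ with $\alpha+\beta$ odd. An edge changes each coordinate by $\pm1$. On the path $0,1,\dots,2N$ define edge values
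$$\pi\{2j,2j+1\}=N-j,\qquad\pi\{2j+1,2j+2\}=j+1.$$
Their sum is $N$ at an even vertex and $N+1$ at an odd vertex. Hence
$$\nu^0\big((\alpha,\beta)(\alpha',\beta')\big)=\frac{\pi\{\alpha,\alpha'\}\,\pi\{\beta,\beta'\}}{N(N+1)}$$
is a fractional perfect matching. For large $N$,
$$\nu^0\ge\theta^2/5\tag{5.9}$$
on the edges within $\ell_1$-distance $(1-\theta)N+o(N)$ of the center.

*Step 3: The local price of a slope.* Put $\eta=\theta^4/10$. Choose a finite set $\mathcal S\subset\mathbb R^2$ such that each point of $[-1,1]^2$ is within $\ell_1$-distance $\eta/4$ of $\mathcal S$.

Let $R$ be a half-open dyadic square of side $\rho$. By its cells we mean those in $LR$, and by its edges those between two of its cells. For $s\in\mathcal S$, let $p_L(R,s)$ be the minimum of
$$L^{-2}\sum_{e\text{ in }R}c_L(e)\,\nu^h(e)$$
over the functions $h$ on the cells of $R$ that satisfy
$$0\le\nu^h\le1,\qquad|h(F)-\langle s,F\rangle|\le\eta\rho L.\tag{5.10}$$
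Put $p_L(R,s)=0$ if there is no such function.

By (5.7), we can pass to a subsequence along which every $p_L(R,s)$ has a limit $p(R,s)$, with $|p(R,s)|\le C\rho^2$. This is the subsequence in the statement.

Let $\sigma_\rho(\cdot,s)$ equal $p(R,s)/\rho^2$ on each dyadic square $R$ of side $\rho$. These functions are bounded by $C$. Along some sequence $\rho\to0$, they converge weakly* in $L^\infty(\mathbb R^2)$ to functions $\sigma(\cdot,s)$, for all $s\in\mathcal S$. From now on $\rho$ belongs to this sequence.

Let $y$ be a Lebesgue point of all the $\sigma(\cdot,s)$. Choose $T>0$ so small that $\Omega=\{w\mid\|w-y\|_1\le T\}$ satisfies
$$\sum_{s\in\mathcal S}\int_\Omega|\sigma(w,s)-\sigma(y,s)|\,dw\le\theta T^2.\tag{5.11}$$
Let $\Omega'$ be the concentric region of radius $(1-\theta)T$.

*Step 4: Limit shapes.* Let $h_L$ represent an optimal matching of $\mathcal A(z,N)$, with $h_L(z)=0$. Define $\tilde h_L$ by (5.8). Every subsequence has a further subsequence along which $h_L(F)/L$, as a function of $F/L$, converges uniformly on $\Omega'$ to a Lipschitz function $u$. Its gradient lies in $[-1,1]^2$ almost everywhere. The limit of $\tilde h_L$ is $\tilde u(w)=-u(2y-w)$.

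The roles of $z$ and $z'$ are symmetric. It therefore suffices to prove that, along such a further subsequence,
$$\limsup L^{-2}\big(\mu(z',N)-\mu(z,N)\big)\le O(\theta T^2).\tag{5.12}$$

Choose a measurable $s_u:\Omega'\to\mathcal S$ with $\|s_u-\nabla u\|_1\le\eta/4$ almost everywhere. The function $s_{\tilde u}(w)=s_u(2y-w)$ has the same property for $\tilde u$. For $v\in\{u,\tilde u\}$ put
$$I(v)=\int_{\Omega'}\sigma(w,s_v(w))\,dw.$$
The two integrals become equal when $\sigma(w,\cdot)$ is replaced by $\sigma(y,\cdot)$. So (5.11) gives
$$|I(u)-I(\tilde u)|\le2\theta T^2.\tag{5.13}$$

For a dyadic square $R\subseteq\Omega'$ of side $\rho$, let $s_R$ be a value that $s_v$ takes on a subset of $R$ of largest measure. Call $R$ *good for $v$* if $v-\langle s_R,\cdot\rangle$ is within $\eta\rho/2$ of a constant on $R$.

Almost every $w\in\Omega'$ is a point of differentiability of $v$ and a density point of its level set under $s_v$. For such a $w$ and all small $\rho$, the square containing $w$ is good and has $s_R=s_v(w)$. Thus, as $\rho\to0$, the area of the part of $\Omega'$ outside the good squares tends to $0$, and
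$$\sum_{R\text{ good}}p(R,s_R)-\sum_{s\in\mathcal S}\int_{\{s_v=s\}}\sigma_\rho(w,s)\,dw\longrightarrow0.$$
The second sum tends to $I(v)$ by weak* convergence.

Fix $\rho$ so small that, for both choices of $v$, the good squares cover all of $\Omega$ except a set of area $O(\theta T^2)$, and
$$\Big|\sum_{R\text{ good for }v}p(R,s_R)-I(v)\Big|\le\theta T^2.\tag{5.14}$$

*Step 5: A lower bound for the first diamond.* Let $R$ be good for $u$. For large $L$, the function $h_L$ satisfies (5.10) for $s_R$ after a constant is added. Its weight on $R$ is therefore at least $L^2p_L(R,s_R)$. The remaining edges are controlled by (5.7). With (5.14) we obtain
$$\liminf L^{-2}\mu(z,N)\ge I(u)-O(\theta T^2).\tag{5.15}$$

*Step 6: An upper bound for the second diamond.* Let $R$ be good for $\tilde u$. For large $L$, a shift of $\tilde h_L$ satisfies (5.10), so $p_L(R,s_R)$ is attained. Let $h_R$ be a minimizer, shifted so that
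$$|h_R-\tilde h_L|\le2\eta\rho L.$$

Choose a cutoff $\psi_R$ with values in $[0,1]$ and Lipschitz constant $1/(\theta\rho L)$. It is to vanish outside $LR$ and within distance $\theta\rho L$ of the boundary of $LR$, and to equal $1$ inside $LR$ at distance at least $2\theta\rho L$ from the boundary. Put
$$h'=\tilde h_L+\sum_{R\text{ good for }\tilde u}\psi_R\,(h_R-\tilde h_L).$$
On an edge $e$ of such a square,
$$\nu^{h'}(e)=(1-\psi_R(e^-))\,\nu^{\tilde h_L}(e)+\psi_R(e^-)\,\nu^{h_R}(e)+\xi(e),$$
where $|\xi(e)|\le2\eta/\theta=\theta^3/5$. On all other edges $\nu^{h'}=\nu^{\tilde h_L}$.

By Step 1, $\nu^{h'}$ has sum $1$ at each vertex of $\mathcal A(z',N)$, and it vanishes on the edges that leave this diamond. By (5.9),
$$\nu=(1-\theta)\nu^{h'}+\theta\nu^0$$
is nonnegative. So $\nu$ is a fractional perfect matching of $\mathcal A(z',N)$.

Where $\psi_R=1$ on both sides of an edge, $|\nu-\nu^{h_R}|\le\theta$. After scaling by $1/L$, the other edges lie in a region of area $O(\theta T^2)$, and on them $\nu$ and the $\nu^{h_R}$ take values in $[0,1]$. Hence (5.7) and (5.14) give
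$$\limsup L^{-2}\mu(z',N)\le I(\tilde u)+O(\theta T^2).$$
Together with (5.13) and (5.15), this proves (5.12). ∎

To finish, apply Lemma 5.3 with $\mathcal A(z,N)$ forward and $z'=z+e_1$. Lemma 5.2(2) yields $|\delta|=O(\theta)$, with a constant independent of $\theta$. Since $\theta$ is arbitrary, $\delta=0$. This contradiction proves Theorem 3.2. ∎

### 5.3. Proof of Theorem 3.3

Take the network of Example 2.2 with $d=k^2+3$, and let $Q$ be its boundary cost. Let $\gamma$ be any of the functions $\gamma_j(t(x))$ in (4.1). We show that $g=Q+\delta\gamma$ is convex and satisfies (i) whenever $\delta>0$ is small enough in terms of $k$. For such a fixed $\delta$, Theorem 3.2 implies that some choice of $j$ also satisfies (ii), as in the proof of Theorem 4.1.

Convexity is clear, since $Q$ is positive definite. Implied constants below depend only on $k$ and the fixed network.

Let $x^1,\dots,x^k$ be given; we may assume that they are distinct. For a pair of indices $m\ne m'$, write $\Delta x=x^m-x^{m'}$, and use $\Delta$ likewise for other quantities. By (2.1), each pair excludes at most two path arcs. So there is a set $J$ of three path arcs such that
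$$|\ell_a(\Delta x)|\ge c_0\|\Delta x\|\qquad\text{for all }a\in J\text{ and all pairs.}$$
The forms $\ell_a$, $a\in J$, are a basis of the dual of $H$. Define $\zeta^m\in\mathbb R^A$, supported on $J$, by
$$\sum_{a\in J}\zeta^m_a\,\ell_a=\delta\,\nabla\gamma(x^m).$$
Then $\|\Delta\zeta\|=O(\delta\|\Delta x\|)$.

Let $\psi^m$ be the circulation that minimizes $\sum_a(r_a\psi_a^2/2+\zeta^m_a\psi_a)$. It depends linearly on $\zeta^m$. Put
$$\varphi^m=\ell(x^m)+\psi^m,\qquad\tau^m_a=r_a\varphi^m_a+\zeta^m_a.$$
By optimality, both $(r_a\ell_a(x))_a$ and $\tau^m$ are orthogonal to all circulations. Hence every flow $\varphi$ with boundary $x$ satisfies
$$\langle\tau^m,\varphi\rangle=\langle\tau^m,\ell(x)\rangle=\langle\nabla g(x^m),x\rangle.\tag{5.16}$$
For small $\delta$ we also have
$$\|\Delta\varphi\|=O(\|\Delta x\|),\qquad|\Delta\varphi_a|\ge\tfrac12c_0\|\Delta x\|\quad(a\in J).\tag{5.17}$$

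For $a\in J$, interpolate the points $(\varphi^m_a,\zeta^m_a)$ piecewise linearly, extend by constants, and let $\beta_a$ be a primitive of the result. By (5.17), $\beta_a'$ has Lipschitz constant $O(\delta)$. Put $\beta_a=0$ for $a\notin J$, and define
$$f_a(s)=r_as^2/2+\beta_a(s).$$
Then $f_a'(\varphi^m_a)=\tau^m_a$ for all $a$ and $m$.

It remains to adjust the values. Put $\kappa^m=g(x^m)-\sum_af_a(\varphi^m_a)$. The trapezoidal rule is exact for the derivative of a quadratic, so
$$g(x^m)-g(x^{m'})=\tfrac12\langle\nabla g(x^m)+\nabla g(x^{m'}),\Delta x\rangle+O(\delta\|\Delta x\|^2),$$
$$\sum_a\big(f_a(\varphi^m_a)-f_a(\varphi^{m'}_a)\big)=\tfrac12\langle\tau^m+\tau^{m'},\Delta\varphi\rangle+O(\delta\|\Delta x\|^2).$$
The main terms agree by (5.16). Fix one arc $a\in J$. By (5.17), $|\Delta\kappa|=O(\delta|\Delta\varphi_a|^2)$.

Cubic interpolation between consecutive points $\varphi^m_a$, with constant extension, now gives a $C^1$ function that has value $\kappa^m$ and derivative $0$ at each $\varphi^m_a$. Its derivative has Lipschitz constant $O(\delta)$. Add this function to $f_a$.

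For small $\delta$ all the arc costs are now strongly convex and $C^1$, with
$$f_a'(\varphi^m_a)=\tau^m_a,\qquad\sum_af_a(\varphi^m_a)=g(x^m).$$
By convexity and (5.16), the boundary cost function $f$ satisfies
$$g(x^m)+\langle\nabla g(x^m),x-x^m\rangle\ \le\ f(x)\ \le\ \sum_af_a\big(\varphi^m_a+\ell_a(x-x^m)\big).$$
The two bounds have the same value and the same gradient at $x^m$. This proves (i). ∎

## A  Appendix: Convex arc costs to piecewise linear arc costs

Let the boundary cost $f$ of a real network be finite on an open convex set $U\subseteq H$. We approximate $f$, uniformly on compact subsets of $U$, by boundary costs on the same graph. The new arc costs are finite, coercive and piecewise linear with breakpoints in $\mathbb Z/L$, where $L$ is as large as desired.

First restrict each $f_a$ to $[-M,M]$. As $M\to\infty$, the boundary costs decrease pointwise to $f$. We may therefore assume that the arc costs have compact domains.

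Next replace $f_a(s)$ by
$$\min_{s'}\{f_a(s')+M|s-s'|\}.$$
This cost is finite, convex, coercive and $M$-Lipschitz. The new boundary cost is at most $f$, and it tends to $f(x)$ as $M\to\infty$ whenever $f(x)$ is finite. Indeed, in optimal solutions the auxiliary values $s'$ are bounded and their differences from the flows tend to zero. Every limit point is therefore a feasible flow of the original network, and lower semicontinuity applies.

In both steps, pointwise convergence of convex functions to a finite limit on an open set is locally uniform [18, Theorem 10.8].

Finally, interpolate each cost linearly between consecutive points of $\mathbb Z/L$. This changes the boundary cost by at most $|A|M/L$.
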